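# The Number of Multiplier Operators for ε-Strictly Efficient Solutions and the Geometry of the Constraint Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many positive multiplier operators are needed so that every ε-strictly efficient solution of a convex set-valued problem satisfies the subdifferential optimality condition with one of them, up to an additional error δ. The problems have $m\ge2$ objectives and a cone constraint in $\mathbb R^n$, with uniform bounds on their images and Slater margins. All cones are closed, convex, pointed and solid, and the worst-case number is determined up to powers of $\log(1/\delta)$. First, for $m>2n$ and an arbitrary constraint cone, the number is expressed through the order intervals of the dual cone. Next, for all $m$ and for polyhedral, second-order and semidefinite constraints, it is shown to be $\delta^{-\alpha}$, where $\alpha=\min\{(m-1)/2,\ n(m-1)/(m-1+\gamma)\}$ and $\gamma$ is an explicit number depending on the cone. Finally, in each dimension, polyhedral cones have the smallest exponent and the second-order cone has the largest.

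**Key words** set-valued map; ε-strict efficiency; subdifferential; positive Lagrange multiplier; order interval

**2010 MR Subject Classification** 90C29, 90C46, 52A27

## 1 Introduction

Linear operators have long served as dual variables in vector optimization. Tanino and Sawaragi[1] used them as subgradients, Brumelle[2] interpreted them as matrices of prices, and Corley[3] proved a multiplier rule with positive operators for set-valued problems. Approximate versions of this theory were developed by Rong and Wu[4], Taa[5], and Li and Xu[6]. Yu[7] introduced the ε-strictly efficient subdifferential and used it to formulate a multiplier rule for ε-strictly efficient solutions.

Such rules treat one solution at a time. The usual proof finds a separating functional and turns it into a rank-one operator $\langle z^*,\cdot\rangle b_0$. This leaves open what is gained by allowing operators at all. A positive operator replaces the constrained problem by an unconstrained *vector* problem, which may recover many efficient solutions at once. It is therefore natural to ask how many operators are needed for all efficient solutions, at accuracy δ.

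With $m=k+1$ objectives and a constraint in $\mathbb R^n$, known methods give two bounds. A grid of scalar multipliers gives $O(\delta^{-n})$. The method of Dudley[8] and Bronshtein and Ivanov[9] gives $O(\delta^{-k/2})$; see [10,11] for polyhedral approximation in vector optimization. Both bounds use only rank-one operators.

In this paper we show that general positive operators can save a power of δ, and that the saving depends on the shape of the constraint cone. Put
$$\alpha(\gamma)=\min\Big\{\frac k2,\ \frac{nk}{k+\gamma}\Big\}.$$
For convex problems with uniformly bounded images and a uniform Slater condition, the worst-case number is $\delta^{-\alpha(\gamma)}$ up to logarithmic factors, with the following values of γ.

| Constraint cone | Operators | $\gamma$ |
|---|---|---|
| arbitrary | $\langle z^*,\cdot\rangle b_0$, with $b_0$ fixed | $0$ |
| second-order, $n\ge3$ | all positive | $\min\{3,(n+2)/2\}$ |
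| semidefinite, $n=q(q+1)/2$ | all positive | $\frac12\lfloor 2q(q+2)/3\rfloor$ |
| polyhedral | all positive | $n$ |

In the last three cases, general operators save a power of δ exactly when $k+\gamma>2n$. For $m>2n$ we also obtain a formula that covers every constraint cone.

Several tools come from earlier work. Symmetric order intervals are translates of the Macbeath regions[12] of a cone. Treating small caps by polarity and large caps directly is an idea of Arya, da Fonseca and Mount[13]. The stabbing lemma is due to Har-Peled and Jones[14]. The lower bound combines a Cantor construction in the spirit of Whitney[15] with multiscale randomization, which Shmerkin and Suomala[16] used to control intersections with tubes.

Section 2 collects definitions and lemmas. Section 3 bounds the number of positive affine maps needed to meet a family of approximate subdifferentials, and evaluates the integral that governs this number. Section 4 derives the optimality conditions and the main results, Theorems 4.1 and 4.2.

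## 2 Preliminaries

Let $Y=\mathbb R^m$, $Z=\mathbb R^n$ and $k=m-1\ge1$. Let $C\subset Y$ and $D\subset Z$ be closed pointed convex cones with nonempty interiors, and let $C^*,D^*$ be their positive dual cones. Fix $b_0\in\operatorname{int}C$, $e\in\operatorname{int}D^*$ and a base $B$ of $C$, that is, a convex set with $0\notin\operatorname{cl}B$ and $\operatorname{cone}B=C$. Then
$$B^{st}=\{y^*:\inf\nolimits_B y^*>0\}=\operatorname{int}C^* .$$
The closed Euclidean unit ball of any dimension is denoted by $\mathbb B$.

The letter $c$ denotes positive constants. They may depend on the fixed data and on the bounds $R,R'$ introduced below, but not on δ, on the scale $s$, or on the individual problem. We assume that $\delta>0$ is sufficiently small and put $\ell=\log(1/\delta)$. We write $a\lesssim b$ if $a\le c\ell^cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. Equivalence up to constants is written $a\asymp b$.

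**Definition 2.1**[6] Let $E\subset Y$ and $\varepsilon\in C$. A point $y\in E$ belongs to $\varepsilon\text{-}F\min(E,B)$ if, for some neighborhood $U$ of $0$,
$$\operatorname{cl}\operatorname{cone}(E+\varepsilon-y)\cap(U-B)=\emptyset .$$

**Definition 2.2**[7] Let $F$ be a set-valued map from a convex subset $S$ of a real linear space into $Y$, and let $\bar y\in F(\bar x)$. The ε-strictly efficient subdifferential $\partial^B_{\varepsilon-F}F(\bar x,\bar y)$ consists of the linear operators $L$ with
$$\bar y-L\bar x\in\varepsilon\text{-}F\min\Big(\bigcup_{x\in S}(F(x)-Lx),B\Big).$$

The map $F$ is $C$-convex if $tF(x)+(1-t)F(x')\subset F(tx+(1-t)x')+C$ for $x,x'\in S$ and $0\le t\le1$. We use the scalarization of [7] in the following form.

**Lemma 2.1** Let $E+C$ be convex and $y\in E$. Then $y\in\varepsilon\text{-}F\min(E,B)$ if and only if $y^*(y-\varepsilon)\le\inf_Ey^*$ for some $y^*\in B^{st}$.

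**Proof** For sufficiency take $U=\{u:y^*(u)<\inf_By^*\}$.

For necessity we may take $U$ to be an open ball about $0$. If $a\in\operatorname{cone}(E+\varepsilon-y)$ and $a+tb'\in U-B$, with $t\ge0$ and $b'\in B$, then $a/(1+t)\in U-B$, which is impossible. So the convex cone generated by $E+C+\varepsilon-y$ misses $U-B$. A nonzero separating functional $y^*$ is nonnegative on this cone and satisfies $\inf_By^*\ge\sup_Uy^*>0$. ∎

Choose linear coordinates $Y=\mathbb R^k\times\mathbb R$ in which $b_0=(0,1)$ and the last coordinate functional belongs to $B^{st}$. Put
$$y_w^*(v,t)=t-\langle w,v\rangle,\qquad W=\{w\in\mathbb R^k:y_w^*\in B^{st}\}.$$
The set $W$ is a bounded open convex neighborhood of $0$. After rescaling $v$, we assume $[-2,3]^k\subset W$. Every member of $B^{st}$ is a positive multiple of some $y^*_w$.

The formula $\Lambda_T(w)=y_w^*\circ T$ identifies operators $T:Z\to Y$ with affine maps $\mathbb R^k\to\mathbb R^n$. The operator is *positive*, meaning $T(D)\subset C$, exactly when $\Lambda_T(W)\subset D^*$. Affine maps with this property will be called *positive maps*. Constant maps correspond to the operators $\langle z^*,\cdot\rangle b_0$.

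Write $\lambda\preceq\mu$ if $\mu-\lambda\in D^*$, and let $[\lambda,\mu]$ be the order interval.

**Definition 2.3** For $\lambda\in D^*$ and $0<s\le1$, put
$$M(\lambda)=[-\lambda,\lambda],\qquad V_s(\lambda)=\operatorname{vol}\big(\mathbb B+s^{-1}M(\lambda)\big),$$
$$I(s,\delta)=\int_{[\delta e,e]}\frac{d\lambda}{V_s(\lambda)},\qquad \Psi(\delta)=\min_{\sqrt\delta\le s\le1}\big\{s^{-k}+\delta^{-n}I(s,\delta)\big\}.$$

We have $c^{-1}\mathbb B\subset M(e)\subset c\mathbb B$, and $0\preceq\mu\preceq t\lambda$ implies $M(\mu)\subset tM(\lambda)$. For $\lambda\in\operatorname{int}D^*$, John's theorem[17] gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subset M(\lambda)\subset\sqrt n\,\mathcal E$. If $a_1(\lambda)\ge\dots\ge a_n(\lambda)$ are its semiaxes, then
$$\operatorname{vol}M(\lambda)\asymp\prod_i a_i(\lambda),\qquad V_s(\lambda)\asymp\prod_i\big(1+a_i(\lambda)/s\big).\tag{1}$$
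John's theorem also implies two facts about a bounded convex set $P\subset\mathbb R^k$ with interior. It contains a simplex of volume at least $c^{-1}\operatorname{vol}P$, and
$$\operatorname{vol}P\cdot\operatorname{vol}(P-P)^\circ\ge c^{-1},\tag{2}$$
where $^\circ$ denotes the polar.

**Lemma 2.2** For $\delta\le1/2$, we have $I(s,\delta/2)\le3^nI(s,\delta)$.

**Proof** The map $\lambda\mapsto\lambda'=\frac23(\lambda+\delta e)$ sends $[\delta e/2,e]$ into $[\delta e,e]$. Since $\lambda'\preceq2\lambda$, we have $V_s(\lambda')\le2^nV_s(\lambda)$. Now change variables. ∎

**Lemma 2.3**[14] Let $0\le j<k$ and $0<u\le1$. There is a family of at most $cu^{-j/k}$ axis-parallel flats of codimension $j$ whose union meets every compact convex set $P\subset[0,1]^k$ of volume at least $u$.

**Proof** We include the argument because the directions of the flats matter below. Use induction on $j$, the case $j=0$ being trivial.

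Let $a\ge u^{1/k}$ be the longest side of the bounding box of $P$. Some slice perpendicular to that side has volume at least $u/a$, and some point of $P$ is at distance at least $a/2$ from its hyperplane. By convexity, the slices over an interval of length $a/4$ have volume at least $2^{1-k}u/a$. Choose $i$ with $a/8<2^{-i}\le a/4$. A coordinate hyperplane at a multiple of $2^{-i}$ then cuts $P$ in volume at least $2^{i-k-2}u$.

Apply the induction hypothesis with this threshold in all such hyperplanes, for $1\le2^i<8u^{-1/k}$. As $j<k$, the number of flats is at most
$$c\sum_i2^i(2^iu)^{-(j-1)/(k-1)}\le cu^{-j/k}.\qquad∎$$

**Lemma 2.4** Let $0\le j<k$ and $0<r\le1$. There is a family of at most $cr^{-j}$ affine maps $\mathbb R^k\to\mathbb R^j$, each sending $W$ into $\frac12\mathbb B$, such that every $k$-simplex in $\frac14\mathbb B\times W$ of $k$-volume at least $r^k$ meets one of their graphs.

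**Proof** Use the basis of $\mathbb R^j\times\mathbb R^k$ formed by
$$\big(\tau(t^k,\dots,t^{k+j-1}),\ (1,t,\dots,t^{k-1})\big),\qquad t=1,\dots,k+j.$$
For a small fixed $\tau>0$, any $k$ of these vectors span the graph of a linear map of norm at most $1/(4\operatorname{diam}W)$.

By the Cauchy–Binet formula, the projection of the simplex onto some $k$ coordinates in this basis has volume at least $c^{-1}r^k$. Apply Lemma 2.3, after rescaling, to each of these projections, and take preimages of the flats. Each preimage is parallel to the span of $k$ basis vectors. Keep those that meet $\frac14\mathbb B\times W$. ∎

## 3 ε-Subdifferentials and positive maps

We first construct small families of positive maps. We then prove a lower bound for such families, and finally evaluate $I(s,\delta)$. Let $\pi(\lambda,w)=w$.

**Lemma 3.1** Let $k>n$, $\sqrt\delta\le s\le1$, $r=\delta/s$ and $\Omega=[2\delta e,e/2]\times W$. There is a family of at most $c\delta^{-n}I(s,\delta)$ positive maps with the following property. If $P\subset\Omega$ is convex and $\operatorname{vol}\pi P\ge r^k$, then $|\Lambda(w)-\lambda|\le\sqrt n\,\delta$ for some $(\lambda,w)\in P$ and some Λ in the family.

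**Proof** Put $\theta=1/(16\sqrt n)$. Choose a maximal set of centers $\mu\in[2\delta e,e/2]$ for which the sets
$$\mu+\theta M(\mu)=[(1-\theta)\mu,(1+\theta)\mu]$$
are disjoint. These sets lie in $[\delta e,e]$ and have volume at least $c^{-1}\delta^n$, so they are finite in number. On each of them $V_s\le2^nV_s(\mu)$. Hence
$$\sum_\mu\frac{\operatorname{vol}M(\mu)}{V_s(\mu)}\le cI(s,\delta).\tag{3}$$

Given $P$, take a simplex in $\pi P$ of volume at least $c^{-1}r^k$ and lift its vertices to points $(\lambda_i,w_i)\in P$. Let $\bar\lambda$ be the mean of the $\lambda_i$. From $0\preceq\lambda_i\preceq(k+1)\bar\lambda$ we get $\lambda_i-\bar\lambda\in kM(\bar\lambda)$. Shrink the lifted simplex about its centroid by the factor $\theta/k$. This gives a simplex
$$P_0\subset P\cap\big((\bar\lambda+\theta M(\bar\lambda))\times W\big),\qquad \operatorname{vol}\pi P_0\ge c^{-1}r^k.$$
By maximality, $\bar\lambda+\theta M(\bar\lambda)$ meets $\mu+\theta M(\mu)$ for some center μ. Therefore
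$$\bar\lambda+\theta M(\bar\lambda)\subset\Big[\tfrac{(1-\theta)^2}{1+\theta}\mu,\tfrac{(1+\theta)^2}{1-\theta}\mu\Big]\subset\mu+4\theta M(\mu).$$

We now attach maps to each center μ. Write $\lambda=\mu+\sum_i a_i\xi_if_i$, where $a_i=a_i(\mu)\ge c^{-1}\delta$ and the $f_i$ are orthonormal axes of the ellipsoid in (1). Then $|\xi|\le1$ implies $\lambda\in D^*$, and $|\xi|\le1/4$ on $\mu+4\theta M(\mu)$. Let $j\le n<k$ be the number of $a_i$ exceeding $s$.

For the first $j$ coordinates of ξ, use the maps of Lemma 2.4 with $r/c$ in place of $r$. For the others, use all constant vectors of norm at most $1/4$ whose $i$th coordinate is a multiple of $\delta/a_i$. Every combination satisfies $|\xi|\le3/4$ on $W$, so it is a positive map.

By Lemma 2.4, the first $j$ coordinates can be matched exactly at some point of $P_0$. Rounding the other coordinates of that point towards zero changes λ by at most $\sqrt n\,\delta$. By (1), the number of maps attached to μ is at most
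$$cr^{-j}\prod_{i>j}\frac{a_i}{\delta}=c\delta^{-n}\prod_i\min\{s,a_i\}\le c\delta^{-n}\frac{\operatorname{vol}M(\mu)}{V_s(\mu)}.$$
Summing and using (3) completes the proof. ∎

**Theorem 3.1** Let $h:\mathbb R^n\times\mathbb R^k\to\mathbb R$ be convex and $R'$-Lipschitz, and put $\psi_v(\lambda,w)=h(\lambda,w)-\langle w,v\rangle$. There is a family $\mathcal A$ of positive maps such that, for every $|v|\le R'$, some $\Lambda\in\mathcal A$ and $w\in W$ satisfy
$$\psi_v(\Lambda(w),w)\le\inf_{[0,e/4]\times W}\psi_v+\delta.$$
The family can be chosen to consist of at most $c\delta^{-\alpha(0)}$ constant maps. If $k>n$, it can instead be chosen to consist of at most $c\Psi(\delta)$ positive maps.

**Proof** It suffices to obtain the error $c\delta$, since we may then replace δ by $\delta/c$ and use Lemma 2.2. A δ-net of $[0,e/4]$ gives a family of $c\delta^{-n}$ constant maps. It remains to prove the bounds $c\delta^{-k/2}$ and $c\Psi(\delta)$.

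Translation by $(2\delta e,0)$ sends $[0,e/4]\times W$ into the set Ω of Lemma 3.1. So we may take the infimum over Ω. For each $v$ choose $p_v\in\Omega$ with $\psi_v(p_v)\le\inf_\Omega\psi_v+2\delta$, and put
$$\Delta_v(p)=\psi_v(p)-\psi_v(p_v),\qquad P_v=\{p\in\Omega:\Delta_v(p)\le4\delta\}.$$
Thus $-2\delta\le\Delta_v\le c$ on Ω. Call a sequence $v_1,\dots,v_N$ in $R'\mathbb B$ *greedy* if $p_{v_j}\notin P_{v_i}$ whenever $j<i$. For such a sequence write $\Delta_i$, $P_i$ and $p_i=(\lambda_i,w_i)$.

**Step 1** Every greedy sequence has $N\le c\delta^{-k/2}$. Indeed, for $j<i$,
$$\langle w_i-w_j,v_i-v_j\rangle=\Delta_i(p_j)+\Delta_j(p_i)>2\delta.$$
The points $v_i+w_i$ are therefore $\sqrt{8\delta}$-separated in a bounded subset of $\mathbb R^k$. For a maximal greedy sequence, every $P_v$ contains some $p_i$. The constant maps $\lambda_i$ then give the bound $c\delta^{-k/2}$.

**Step 2** Let $\sqrt\delta\le s\le1$ and $r=\delta/s$. A greedy sequence with $\operatorname{vol}\pi P_i<r^k$ for all $i$ has $N\le cs^{-k}$. To see this, put
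$$O_i=v_i+\delta(\pi P_i-\pi P_i)^\circ .$$
By (2), $\operatorname{vol}O_i\ge c^{-1}s^k$. By convexity, $P_i\supset p_i+c^{-1}\delta(\Omega-p_i)$, so $\pi P_i$ contains a ball of radius $c^{-1}\delta$. Hence $O_i\subset c\mathbb B$. It is now enough to show that the $O_i$ are disjoint.

If $p\in\Omega\setminus P_i$, then $p_i+\frac{4\delta}{\Delta_i(p)}(p-p_i)\in P_i$. Consequently, for all $v\in O_i$ and $p\in\Omega$,
$$\psi_v(p)-\psi_v(p_i)=\Delta_i(p)-\langle\pi p-w_i,v-v_i\rangle\ge\Delta_i(p)-\max\{\delta,\Delta_i(p)/4\}.$$
The right side is always at least $-3\delta$, and it exceeds $3\delta$ if $p\notin P_i$. A point $v\in O_i\cap O_j$ with $j<i$ would give both $\psi_v(p_j)-\psi_v(p_i)>3\delta$ and $\psi_v(p_i)-\psi_v(p_j)\ge-3\delta$, a contradiction.

**Step 3** Let $k>n$. Lemma 3.1 serves every $v$ with $\operatorname{vol}\pi P_v\ge r^k$. A maximal greedy sequence among the remaining $v$ serves all of them with $cs^{-k}$ constant maps. Minimizing over $s$ gives the bound $c\Psi(\delta)$. ∎

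We turn to the lower bound. Let $s=2^{-J}\ge\sqrt\delta$, with $J\ge0$ an integer, and let $\Sigma\subset[\delta e,e]$ be a compact set of positive volume. Put $\mathcal Q_0=\{\Sigma\}$. For $j\ge1$, let $\mathcal Q_j$ be the partition of Σ by half-open dyadic cubes of side $4^{-j}$. Define
$$h_Q=\sup_{\lambda\in Q}\frac1{V_{2^{-j}}(\lambda)}\quad(Q\in\mathcal Q_j),\qquad H_j=\sum_{Q\in\mathcal Q_j}h_Q,$$
$$\Gamma=\max_{0\le j\le J}2^{-jk}H_j,\qquad I_\Sigma=\int_\Sigma\frac{d\lambda}{V_s(\lambda)}.$$

**Theorem 3.2** There are finitely many $w_i\in[0,1]^k$ and $\mu_i\in[0,e]$ for which the function
$$f(v,g)=\max_i\big\{\langle w_i,v\rangle-\tfrac12|w_i|^2-\langle\mu_i,g\rangle\big\}\tag{4}$$
on $S_0=[-1,2]^k\times\mathbb B$ has the following property. Let $\mathcal A$ be a family of positive maps such that, for each $i$, some $\Lambda\in\mathcal A$ and $w\in W$ satisfy
$$f(v,g)\ge f(w_i,0)+\langle w,v-w_i\rangle-\langle\Lambda(w),g\rangle-\delta\qquad\text{on }S_0.\tag{5}$$
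Then
$$|\mathcal A|\gtrsim\min\{s^{-k},\ \delta^{-n}I_\Sigma/\Gamma\}.\tag{6}$$
For families of constant positive maps, the same statement holds with every $V_t$ replaced by $1$ in the definitions of $I_\Sigma$ and Γ.

**Proof** We choose points at random, show that no positive map passes close to many of them, and then build $f$.

**Step 1** Let ν be the probability measure on Σ with density $\omega=1/(I_\Sigma V_s)$. Give each dyadic subcube $U$ of $[0,1)^k$ of level $j\le J$, and so of side $2^{-j}$, a random label $Q_U\in\mathcal Q_j$. The root has label Σ. Given $Q_U$, the children of $U$ receive independent labels, with $Q'\subset Q_U$ having probability $\nu(Q')/\nu(Q_U)$.

Call the $s^{-k}$ cubes of level $J$ *leaves*. For each leaf $U$, independently choose $w_U$ uniformly in $U$ and $\lambda_U$ according to $\nu(\cdot\mid Q_U)$. Given that an ancestor has label $Q$, the point $\lambda_U$ has law $\nu(\cdot\mid Q)$.

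Call $Q\in\mathcal Q_j$ *light* if $\nu(Q)<h_Q/(4(J+1)H_j)$. The light cells of levels $0,\dots,J$ have total measure at most $1/4$. Let $\Sigma'$ be the complement of their union in Σ.

Put $\beta=1/(8k(J+1))$. Call a leaf *good* if $\lambda_U\in\Sigma'$ and, for each $j\le J$, the point $w_U$ is at distance at least $\beta2^{-j}$ from the boundary of its cube of level $j$. The second condition excludes volume at most $1/4$. The expected proportion of good leaves is thus at least $1/2$. So, with probability at least $1/3$, at least $s^{-k}/4$ leaves are good.

Let $c_1\ge1$ be a constant such that the cells of $\mathcal Q_j$ have diameter at most $c_14^{-j}$. Put $\kappa=\beta^2/(16c_1)$. If two distinct good leaves have their last common ancestor at level $j$, then $|w_U-w_{U'}|\ge\beta2^{-j-1}$ and $|\lambda_U-\lambda_{U'}|\le c_14^{-j}$. Hence
$$|w_U-w_{U'}|\ge\beta s,\qquad\kappa|\lambda_U-\lambda_{U'}|\le\tfrac14|w_U-w_{U'}|^2.\tag{7}$$

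**Step 2** Put $\delta_1=\delta/\kappa\approx\delta$ and $r=\delta_1/s$. Then $r\le1$, since δ is small. Say that Λ *catches* $(w',\lambda)\in[0,1]^k\times\Sigma$ with tolerance τ if $|\Lambda(w)-\lambda|\le\tau$ for some $w$ with $|w-w'|\le r$.

Fix a positive map Λ and use tolerance $2\delta_1$. Let $L$ be its linear part, with singular values $\sigma_1\ge\dots\ge\sigma_n$, padded by zeros if $k<n$. If Λ catches $(w',\lambda)$ through $w$, then $w+\mathbb B\subset W$. Positivity, together with $\lambda\succeq\delta e$, gives
$$L\mathbb B\subset M(\Lambda(w))\subset(c\delta_1/\delta)M(\lambda).\tag{8}$$
Thus $\sigma_i\lesssim a_i(\lambda)$. For $\rho\ge s$, the function $(1+\sigma/s)/(1+\sigma/\rho)$ is nondecreasing in σ. By (1), every caught λ therefore satisfies
$$\Pi:=\prod_i\frac{1+\sigma_i/s}{1+\sigma_i/\rho}\lesssim\frac{V_s(\lambda)}{V_\rho(\lambda)}.\tag{9}$$
For a constant map $\Pi=1$, so (9) also holds with every $V_t$ replaced by $1$. No other property of these positive weights is used, so the argument covers both statements.

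Let $U$ have side $\rho=2^{-j}$ and label $Q$. We estimate the volume of the caught pairs in $U\times Q$. In orthonormal coordinates given by the singular value decomposition, they satisfy
$$|\lambda_i-\sigma_iw'_i-\Lambda(0)_i|\le2\delta_1(1+\sigma_i/s),$$
where the term $\sigma_iw_i'$ is absent for $i>k$. Each $w'_i$ ranges over an interval of length at most $c\rho$, and each $\lambda_i$ over one of length at most $c\rho^2$. For $i\le\min\{n,k\}$, the pair $(w'_i,\lambda_i)$ thus lies in a set of area at most
$$c\delta_1(1+\sigma_i/s)\min\{\rho,\rho^2/\sigma_i\}\le c\rho\delta_1\frac{1+\sigma_i/s}{1+\sigma_i/\rho}.$$
Each remaining coordinate of $w'$ contributes $c\rho$, and each remaining coordinate of λ contributes $c\delta_1$. The volume is at most $c\rho^k\delta_1^n\Pi$.

Let $\chi_U$ count the leaves inside $U$ whose pair is caught and has its second component in $\Sigma'$. If $Q$ is light, then $\chi_U=0$. Otherwise (9) gives, for every caught $\lambda\in Q$,
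$$\frac{\omega(\lambda)}{\nu(Q)}\lesssim\frac{h_Q}{I_\Sigma\Pi\,\nu(Q)}\lesssim\frac{H_j}{I_\Sigma\Pi}.$$
Each leaf has volume $s^k$, so integration yields
$$\mathbb E(\chi_U\mid Q_U)\lesssim s^{-k}\rho^k\delta^nH_j/I_\Sigma .$$
All these conditional expectations are therefore bounded by one number $E\ge1$, independent of Λ, with
$$E\approx\max\{1,\ s^{-k}\delta^n\Gamma/I_\Sigma\}.\tag{10}$$

**Step 3** Put $t_j=1/((j+1)E)$ and $t=t_{J+1}$. Since $\exp x\le1+x+x^2$ on $[0,1]$,
$$\exp(t_{j+1}a)\le1+t_ja\qquad(0\le a\le E).\tag{11}$$
We claim that every cube $U$ of level $j$ satisfies
$$\mathbb E(\exp(t\chi_U)\mid Q_U)\le1+t_j\,\mathbb E(\chi_U\mid Q_U).$$
For leaves this follows from (11). Suppose it holds at level $j+1$. The subtrees of the children $U'$ of $U$ are independent given $Q_U$, so the left side is at most
$$\prod_{U'}\big(1+t_{j+1}\mathbb E(\chi_{U'}\mid Q_U)\big)\le\exp\big(t_{j+1}\mathbb E(\chi_U\mid Q_U)\big).$$
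Now (11) proves the claim. For the count χ at the root we get $\mathbb P(\chi>a)\le2\exp(-ta)$.

By the first inclusion in (8), the positive maps that catch some pair with tolerance $\delta_1$ lie in a fixed bounded subset of an $nm$-dimensional space. Choose among them a $\delta_1$-net for the supremum norm on $W$, with at most $(c/\delta)^{nm}$ members. Pairs caught by a map with tolerance $\delta_1$ are caught by a nearest member of the net with tolerance $2\delta_1$.

Take $a=c\ell(J+2)E$ with $c$ large. A union bound shows that, with probability greater than $2/3$, no positive map catches more than $a$ good leaves with tolerance $\delta_1$. By Step 1, we may fix an outcome in which this holds and at least $s^{-k}/4$ leaves are good.

**Step 4** List the pairs $(w_U,\kappa\lambda_U)$ of the good leaves as $(w_i,\mu_i)$, and define $f$ by (4). Let $|v-w_i|\le\beta s/4$ and $|g|\le1$. For $i'\ne i$ put $d=|w_i-w_{i'}|$. By (7), term $i$ in (4) exceeds term $i'$ by at least
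$$\tfrac12d^2-\tfrac14\beta sd-\tfrac14d^2\ge0.$$
So $f$ equals its $i$th term on this set. Inequality (5) then forces
$$|w-w_i|\le4\delta/(\beta s)\le r,\qquad|\Lambda(w)-\mu_i|\le\delta.$$
That is, the positive map $\Lambda/\kappa$ catches the corresponding leaf with tolerance $\delta_1$. Hence $|\mathcal A|\ge s^{-k}/(4a)$, and (10) gives (6). ∎

It remains to evaluate these quantities. Put
$$\gamma_{\rm soc}=\min\{3,(n+2)/2\},\qquad\gamma_{\rm sd}=\tfrac12\lfloor2q(q+2)/3\rfloor .$$
For the second-order cone $\{(t,x):t\ge|x|\}$ we take $e=(1,0)$. For the cone of real positive semidefinite $q\times q$ matrices, with the trace inner product, we take $e$ to be the identity. Both cones are self-dual.

**Theorem 3.3** Let $\sqrt\delta\le s\le1$.

(I) If $D$ is polyhedral, then $I(s,\delta)\lesssim s^n$.

(II) If $n\ge3$ and $D$ is arbitrary, then $I(s,\delta)\lesssim s^{\gamma_{\rm soc}}$.

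(III) If $D$ is the second-order cone with $n\ge3$, or the semidefinite cone, then $I(s,\delta)\approx s^\gamma$, with $\gamma=\gamma_{\rm soc}$ or $\gamma_{\rm sd}$ respectively. Moreover, for $\Sigma=[\delta e,e]$ and $\rho=2^{-j}\ge\sqrt\delta$, we have $H_j\lesssim\rho^{\gamma-2n}$.

**Proof** (I) Let $d_1,\dots,d_p$ be nonzero generators of $D$. Then
$$M(\lambda)=\{u:|\langle d_i,u\rangle|\le\langle d_i,\lambda\rangle\text{ for all }i\}.$$
Among the vectors $d_i/\langle d_i,\lambda\rangle$, choose $n$ with the largest absolute determinant. By Cramer's rule, the others are combinations of these with coefficients in $[-1,1]$. So $M(\lambda)$ contains $1/n$ times the parallelepiped defined by the chosen $n$ inequalities. It follows that
$$\frac1{V_s(\lambda)}\le\frac{s^n}{\operatorname{vol}M(\lambda)}\le cs^n\sum_{\mathcal J}\prod_{i\in\mathcal J}\frac1{\langle d_i,\lambda\rangle},$$
where $\mathcal J$ runs over the bases among the $d_i$. Each product has integral at most $c\ell^n$ over $[\delta e,e]$.

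(II) For $x\in e^\perp$ put $\phi(x)=\min\{t:x+te\in D^*\}$. This function is convex and Lipschitz. Write $\lambda=x+(\phi(x)+\eta)e$, a change of variables with constant Jacobian. On $[\delta e,e]$ we have $\delta\le\eta\le1$, and $x$ lies in a fixed cube.

Let $f_1,\dots,f_{n-1}$ be an orthonormal basis of $e^\perp$. Let $b_i=b_i(x,\eta)$ be the largest $b\in[0,1]$ with
$$\phi(x+bf_i)+\phi(x-bf_i)-2\phi(x)\le2\eta.$$
The set $M(\lambda)$ contains $\lambda$, $\eta e$ and the vectors
$$b_if_i+\tfrac12\big(\phi(x+b_if_i)-\phi(x-b_if_i)\big)e.$$
Divide these vectors by $s$ and use λ in the first position, the displayed vectors in positions $2,\dots,n-1$, and $\eta e$ in the last. Their matrix in the basis $f_1,\dots,f_{n-1},e/|e|$ is triangular. Replace a vector by the corresponding basis vector whenever its diagonal entry is less than $1$ in absolute value. This gives
$$V_s(\lambda)\ge c^{-1}(1+|x_1|/s)(1+\eta/s)\prod_{i=2}^{n-1}(1+b_i/s).\tag{12}$$

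Along any line parallel to $f_i$, the second difference of φ with step $b$ has integral at most $cb^2$. Indeed, the integral equals $b^2$ times the total increase of the derivative. So, on the part of the line inside the cube, the set $\{b_i<b\}$ has length at most $c\min\{1,b^2/\eta\}$. Integrating this distribution bound gives
$$\int\frac{dx_i}{s+b_i}\le\frac c{\sqrt\eta},\qquad\int\frac{dx_i}{(s+b_i)^2}\le\frac{c\ell}{\eta}.$$
Also $\int(1+|x_1|/s)^{-1}dx_1\le cs\ell$.

If $n\ge4$, keep the factors with $x_1,b_2,b_3$ in (12) and use $2ab\le a^2+b^2$. We obtain
$$I(s,\delta)\le cs^3\ell^2\int_\delta^1\frac{d\eta}\eta\lesssim s^3.$$
If $n=3$, keep all the factors. We obtain
$$I(s,\delta)\le cs^3\ell\int_0^\infty\frac{d\eta}{\sqrt\eta\,(s+\eta)}\lesssim s^{5/2}.$$

(III) For both cones, each interior point λ is the image of $e$ under a self-adjoint automorphism $P_\lambda$ of the cone. Thus $M(\lambda)=P_\lambda M(e)$, and (1) holds with the eigenvalues of $P_\lambda$ in place of the $a_i$.

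For the second-order cone put $\xi_{1,2}=t\pm|x|$. The map $P_\lambda$ multiplies $(1,\pm x/|x|)$ by $\xi_{1,2}$ and their orthogonal complement by $\sqrt{\xi_1\xi_2}$; for $x=0$ it is multiplication by $t$. For $\eta\le1/8$, the set where $1/8\le|x|\le1/4$ and $\eta\le\xi_2\le2\eta$ has volume $\asymp\eta$. On it,
$$V_s\asymp s^{-1}(1+\sqrt\eta/s)^{n-2}(1+\eta/s).$$
The choices $\eta=s^2/8$ and $\eta=s/8$ show that $I(s,\delta/8)\ge c^{-1}\max\{s^3,s^{(n+2)/2}\}$. Lemma 2.2 and (II) give $I(s,\delta)\approx s^{\gamma_{\rm soc}}$.

For the semidefinite cone, $P_\lambda u=\lambda^{1/2}u\lambda^{1/2}$. Its eigenvalues are $\sqrt{\xi_i\xi_j}$ for $i\le j$, where the $\xi_i$ are the eigenvalues of λ. The integration formula in eigenvalue coordinates[18] gives
$$I(s,\delta)\asymp\int_{1\ge\xi_1\ge\dots\ge\xi_q\ge\delta}\ \prod_{i<j}(\xi_i-\xi_j)\prod_{i\le j}\min\Big\{1,\frac s{\sqrt{\xi_i\xi_j}}\Big\}\,d\xi.$$
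We may assume $s<1$. Use $\xi_i-\xi_j\le\xi_i$, integrate in the variables $\log\xi_i$, and write $\xi_i=s^{t_i}$. This bounds the integral by $c\ell^qs^{\min\Theta}$, where
$$\Theta(t)=\sum_{i\le j}\Big(t_i+\max\Big\{0,1-\frac{t_i+t_j}2\Big\}\Big),\qquad0\le t_1\le\dots\le t_q.$$

The minimum is attained at a vertex of the subdivision of this region by the hyperplanes $t_i+t_j=2$. At a vertex, all $t_i$ belong to $\{0,1,2\}$. For if another value τ occurred, we could move the coordinates equal to τ and those equal to $2-\tau$ in opposite directions, preserving all active equations.

Let $n_0,n_1,n_2$ be the multiplicities of $0,1,2$, and put $u=q-3n_2$. Then
$$\begin{aligned}2\Theta&=n_0(n_0+1)+n_0n_1+n_1(n_1+1)+2n_1n_2+2n_2(n_2+1)\\&=\frac{2q(q+2)}3-\frac13+\Big(n_1-\frac u2\Big)^2+\frac{(u-2)^2}{12}.\end{aligned}$$
Since $2\Theta$ is an integer, it is at least $\lfloor2q(q+2)/3\rfloor$. Equality holds for $n_2=\lfloor q/3\rfloor$ and $n_1=\lfloor u/2\rfloor$. Thus $\min\Theta=\gamma_{\rm sd}$.

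For a minimizing vertex $t$, the box $4^{-i}s^{t_i}\le\xi_i\le2\cdot4^{-i}s^{t_i}$ contributes at least $c^{-1}s^{\gamma_{\rm sd}}$ to $I(s,4^{-q}\delta)$. Lemma 2.2 gives the matching lower bound.

Finally we estimate $H_j$. Clearly $H_0\le c$, so let $j\ge1$. Fix $b\ge1$ with $\sqrt n\,\mathbb B\subset M(be)$. For either cone, adding $3b\rho^2e$ to $\lambda\in\Sigma$ increases each $\sqrt{\xi_i\xi_{i'}}$ by at most $c\rho$. Hence
$$V_\rho(\lambda+3b\rho^2e)\le cV_\rho(\lambda).$$
For $Q\in\mathcal Q_j$, translate its full dyadic cube by $2b\rho^2e$. The translate lies in $[\lambda+b\rho^2e,\lambda+3b\rho^2e]$ for every $\lambda\in Q$, so $1/V_\rho\ge c^{-1}h_Q$ on it. The translates are disjoint, have volume $\rho^{2n}$, and lie in $(1+3b)[\delta e/4,e]$. Rescaling and applying Lemma 2.2, we conclude that
$$H_j\le c\rho^{-2n}I(\rho,\delta/4)\lesssim\rho^{\gamma-2n}.\qquad∎$$

## 4 Optimality Condition

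Let $S$ be a convex subset of an arbitrary real linear space. Let $F:S\to2^Y$ be $C$-convex and $G:S\to2^Z$ be $D$-convex, both with nonempty values. We study the problem
$$\text{(P)}\qquad C\text{-}\min F(x)\quad\text{s.t. }x\in A=\{x\in S:G(x)\cap(-D)\ne\emptyset\}.$$
Let $\mathcal P(R)$ be the class of such problems for which $F(S)$ and $G(S)$ lie in $R\mathbb B$, and $\hat g+R^{-1}\mathbb B\subset-D$ for some $\hat g\in G(S)$. We fix any $R\ge R_0$, where $R_0$ is sufficiently large in terms of the data of Section 2.

**Definition 4.1** A pair $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$ is an ε-strictly efficient solution of (P) if $\bar y\in\varepsilon\text{-}F\min(F(A),B)$.

**Definition 4.2** A set $\mathcal T$ of positive operators is a *δ-multiplier set* for (P) if the following holds. For every $\varepsilon\in C$ and every ε-strictly efficient solution $(\bar x,\bar y)$, there is $T\in\mathcal T$ such that
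$$0\in\partial^B_{(\varepsilon+\delta b_0)-F}(F+T\circ G)(\bar x,\bar y+T\bar g)\qquad\text{for all }\bar g\in G(\bar x)\cap(-D).\tag{13}$$
Let $N(\delta)$ be the supremum over $\mathcal P(R)$ of the least size of a δ-multiplier set. Define $N_0(\delta)$ in the same way, allowing only the operators $\langle z^*,\cdot\rangle b_0$ with $z^*\in D^*$.

**Theorem 4.1** For every constraint cone $D$ as in Section 2:

(I) $N(\delta)\le N_0(\delta)\le c\delta^{-\alpha(0)}$.

(II) If $m>n+1$, then $N(\delta)\le c\Psi(\delta)$.

(III) If $m>2n$, then $N(\delta)\approx\Psi(\delta)$.

**Proof** **Step 1** We prove (I) and (II). Let $(\bar x,\bar y)$ be ε-strictly efficient. It suffices to find $T\in\mathcal T$ and $w\in W$ with
$$y_w^*(y+Tg)\ge y_w^*(\bar y-\varepsilon)-\delta\qquad(x\in S,\ y\in F(x),\ g\in G(x)).\tag{14}$$
Indeed, $y_w^*(T\bar g)\le0$ and $y_w^*(b_0)=1$, so Lemma 2.1 then gives (13).

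We include $0$ in $\mathcal T$. Since $y_0^*(\varepsilon)\ge c^{-1}|\varepsilon|$, inequality (14) holds with $T=0$ and $w=0$ when $|\varepsilon|$ exceeds a constant. So we may assume that $\bar y-\varepsilon=(\bar v,\bar t)$ has $|\bar v|\le c$.

By Lemma 2.1 there is $\bar w\in W$ with $y^*_{\bar w}(\bar y-\varepsilon)\le\varphi(0)$, where
$$\varphi(u)=\inf\{y^*_{\bar w}(y):x\in S,\ y\in F(x),\ G(x)\cap(u-D)\ne\emptyset\}.$$
This function is convex and nonincreasing along $D$. Its domain contains $R^{-1}\mathbb B$, and $|\varphi|\le c$ on its domain. It therefore has a subgradient $-\bar\lambda$ at $0$ with $\bar\lambda\in D^*$ and $|\bar\lambda|\le c$. Consequently
$$y^*_{\bar w}(y)+\langle\bar\lambda,g\rangle\ge y^*_{\bar w}(\bar y-\varepsilon)\qquad(x\in S,\ y\in F(x),\ g\in G(x)).\tag{15}$$
Multiplying $G$ by a fixed constant only rescales the multipliers, so we may assume $\bar\lambda\in[0,e/4]$.

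Define
$$h(\lambda,w)=\sup\{-y_w^*(y)-\langle\lambda,g\rangle:x\in S,\ y\in F(x),\ g\in G(x)\}.$$
This function is convex and $c$-Lipschitz, and it does not depend on the solution. In the notation of Theorem 3.1, (15) says that $\psi_{\bar v}(\bar\lambda,\bar w)+\bar t\le0$. That theorem gives a family of the required size, one member of which satisfies $\psi_{\bar v}(\Lambda(w),w)+\bar t\le\delta$ for some $w\in W$. This is (14) for the corresponding operator.

**Step 2** We transfer Theorem 3.2 to (P), for arbitrary $m,n$. With $f$ and $S_0$ from that theorem, put
$$S=S_0,\qquad F(v,g)=\{(v,f(v,g))\},\qquad G(v,g)=\{g\}.$$
These maps have the required convexity, and their bounds and Slater margin are uniform. So the problem belongs to $\mathcal P(R)$.

Each point $(w_i,0)$ is feasible, and $f(w_i,0)=\frac12|w_i|^2$. Every feasible $(v,g)$ satisfies $\langle\mu_i,g\rangle\le0$, and hence
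$$y^*_{w_i}(v,f(v,g))\ge-\tfrac12|w_i|^2=y^*_{w_i}(w_i,f(w_i,0)).$$
Thus $(w_i,0)$ gives a strictly efficient solution, with $\varepsilon=0$. By Lemma 2.1, condition (13) at this solution means that (5) holds for $\Lambda_T$ and some $w\in W$. Therefore
$$N(\delta)\gtrsim\min\{s^{-k},\ \delta^{-n}I_\Sigma/\Gamma\}.\tag{16}$$
The same bound holds for $N_0(\delta)$ with every $V_t$ replaced by $1$.

**Step 3** Let $k\ge2n$ and $\Sigma=[\delta e,e]$. Since $H_j\le c4^{jn}$, we have $\Gamma\le c$. Let $s$ be the smallest number of the form $2^{-J}$ in $[\sqrt\delta,1]$ with $s^{-k}\le\delta^{-n}I(s,\delta)$. The value $1$ qualifies because δ is small. By (16), $N(\delta)\gtrsim s^{-k}$.

If $s/2\ge\sqrt\delta$, minimality gives $\Psi(\delta)\le2(s/2)^{-k}$. Otherwise $\Psi(\delta)\le c\delta^{-n}\le c\delta^{-k/2}\le cs^{-k}$. Together with (II), this proves (III). ∎

**Theorem 4.2** Let $m\ge2$ be arbitrary.

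(I) If $D$ is polyhedral, then $N(\delta)\approx\delta^{-\alpha(n)}$.

(II) If $D$ is the second-order cone and $n\ge3$, then $N(\delta)\approx\delta^{-\alpha(\gamma_{\rm soc})}$.

(III) If $D$ is the cone of real positive semidefinite $q\times q$ matrices, then $N(\delta)\approx\delta^{-\alpha(\gamma_{\rm sd})}$.

(IV) For every $D$ with $n\ge3$,
$$\delta^{-\alpha(n)}\lesssim N(\delta)\lesssim\delta^{-\alpha(\gamma_{\rm soc})}.$$
For $n\le2$, every $D$ is polyhedral.

(V) For every $D$, $N_0(\delta)\approx\delta^{-\alpha(0)}$.

**Proof** **Step 1** We prove the upper bounds. The one in (V) is Theorem 4.1(I). In the other cases, Theorem 3.3 gives $I(s,\delta)\lesssim s^\gamma$ with the stated value $\gamma\le n$.

If $k+\gamma\le2n$, then $\alpha(\gamma)=k/2$ and Theorem 4.1(I) applies. Otherwise $k>n$, and the choice $s=\delta^{n/(k+\gamma)}\ge\sqrt\delta$ gives $\Psi(\delta)\lesssim\delta^{-nk/(k+\gamma)}$. Now use Theorem 4.1(II).

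**Step 2** We prove the lower bounds. In each case there is a set Σ such that, for $s=2^{-J}\ge\sqrt\delta$ and $\rho=2^{-j}\ge s$,
$$I_\Sigma\gtrsim s^\gamma,\qquad H_j\lesssim\rho^{\gamma-2n}.\tag{17}$$
For (II) and (III), this is Theorem 3.3(III). For (I) and (IV), take $\Sigma=[e/2,e]$. On this set $V_\rho\asymp\rho^{-n}$, so (17) holds with $\gamma=n$. For (V), take the same set with every $V_t$ replaced by $1$, so that (17) holds with $\gamma=0$.

By (17), $\Gamma\lesssim\max\{1,s^{k+\gamma-2n}\}$. Thus (16) gives, up to logarithmic factors, the lower bound
$$\min\{s^{-k},\ \delta^{-n}s^\gamma,\ \delta^{-n}s^{2n-k}\}.$$
Choose $s=2^{-J}$ with $\delta^{\alpha(\gamma)/k}\le s<2\delta^{\alpha(\gamma)/k}$. Then $s\ge\sqrt\delta$ and $s^{k+\gamma}\ge\delta^n$. The minimum is therefore $s^{-k}\asymp\delta^{-\alpha(\gamma)}$. ∎

**Remark 4.1** Substituting $(\bar y,\bar g)$ in (14) also gives approximate complementary slackness:
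$$-y_w^*(\varepsilon)-\delta\le y_w^*(T\bar g)\le0.$$
The lower bounds use only single-valued piecewise linear objectives, a linear constraint map, and $\varepsilon=0$.

**Remark 4.2** For $m\le n+1$, Theorem 4.2 gives $N(\delta)\approx\delta^{-(m-1)/2}$ for every cone. In the range $n+1<m\le2n$, we do not have a formula for an arbitrary cone. There we have the bounds in Theorems 4.1(II) and 4.2(IV), and the exact exponents for the three families above. The optimal powers of $\log(1/\delta)$ are not determined.
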